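# How Much Overlap Does a Dimension-Reduced Dose Finding Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction is expected to weaken the positivity condition in personalized dose finding, because only a few linear combinations of the covariates enter the analysis. We determine how many combinations the condition must cover. A study has overlap of order $k$ if, for every $k$-dimensional projection of the covariates, the joint density of the projection and the dose is bounded above, and is bounded below away from the boundary. Suppose that the mean outcome is an $\alpha$-smooth function of the dose and of $d$ unknown indices of $p\ge 2d$ bounded covariates, with $\alpha\ge2$ and $\alpha>(d+1)/2$. We show that the smallest order that identifies the optimal doses of interior patients is $2d-1$. Order $d$ is therefore sufficient only for a single index. In that case the minimax regret over interior patients is $n^{-\alpha/(2\alpha+6)}$, against $n^{-\alpha/(2\alpha+2)}$ in a randomized trial. The rate of a randomized trial is recovered at order $2d$, and already at order $2d-1$ when $d\ge5$. Rates are up to logarithmic factors, and the negative results require a sufficiently large overlap constant. At order $2d-1$ with $d=2,3,4$, we obtain a polynomial rate but do not determine the optimal exponent.

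**Keywords:** Individualized Dose Rule; Dimension Reduction; Positivity; Identification; Minimax Regret; Tube-Null Set.

## 1 Introduction

An individualized dose rule assigns a dose according to a patient's characteristics. Methods for learning such a rule include outcome weighted learning (Chen et al., 2016), kernel-based policy optimization (Kallus and Zhou, 2018), kernel assisted learning (Zhu et al., 2020) and single-index regression (Park et al., 2022). With observational data, their usual justification requires that every dose can occur at every value of the covariates. Uniform versions of this positivity condition become very restrictive as the number of covariates grows (D'Amour et al., 2021).

Dimension reduction offers a possible remedy. For binary treatments, Hansen (2008) and Luo et al. (2017) observed that adjusting for a summary that is sufficient for the outcome needs overlap only in that summary. The summary must, however, be learned from the same data. Classical identification results for index models assume a density or a sufficiently rich support for the full vector of regressors (Ichimura, 1993; Lin and Kulasekera, 2007). The recent dimension reduction framework of Choi et al. (2026) for continuous treatments also retains full positivity.

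Zhou, Zhu and Zeng (2021) proposed dose rules that depend on $d$ linear indices. In their Remark 2.1 they replace full positivity by positivity given $B^{\rm T}X$, for every candidate $p\times d$ matrix $B$, and regard this as a slight relaxation. The condition allows each candidate model to be fitted. It is not clear that it allows two candidates to be told apart. To our knowledge, neither its sufficiency nor its statistical cost has been studied.

In this paper, we answer both questions for a smooth multiple-index outcome model. We impose two-sided density bounds on all $k$-dimensional projections and measure regret away from the boundary of the covariate space. A direct argument shows that $k=2d$ suffices. The actual threshold is $2d-1$, and the saving of one dimension comes from the *upper* bound on the densities. At order $2d-2$, a deterministic dosing protocol can resemble a randomized trial in every projection and still leave the optimal rule unidentified. For $d=1$, the threshold equals the order proposed by Zhou et al. (2021). The rule can then be learned, but its worst-case rate is that of a six-dimensional regression instead of a two-dimensional one.

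The closest statistical result that we know is due to Dong and Ma (2023). They prove extrapolation bounds for additive models with known groups of variables, under overlap of the marginals and a spectral gap or Gaussian condition on the joint law. Our indices are unknown, and we assume neither condition. Our geometric starting point comes from harmonic analysis: a smooth hypersurface is tube null, so it carries no nonzero measure whose projections onto hyperplanes have uniformly bounded densities (Carbery et al., 2007; see also Shmerkin and Suomala, 2015). Our main technical result is a quantitative form of this fact for differences of index functions, with an exponent that is sharp for $d=1$.

## 2 Proposed Framework

### 2.1 Personalized Dose-finding

We observe $n$ independent copies of $(X,A,R)$. The covariates $X\in\mathbb R^p$ satisfy $\|X\|\le1$, the dose is $A\in[0,1]$, and larger outcomes $R$ are preferred. Let $Q(x,a)$ be the mean potential outcome at dose $a$ given $X=x$. Under consistency and ignorability given $X$,
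$$R=Q(X,A)+\xi,\qquad E(\xi\mid X,A)=0 .$$
Without positivity, the data need not determine $Q$ at unobserved pairs $(x,a)$.

Fix $\epsilon\in(0,1/10)$ and let $\mathcal X_0=\{x:\|x\|^2\le1-10\epsilon\}$. The regret of a rule $f$ is its loss of value among these interior patients:
$$\operatorname{Reg}(f)=E\Big[\big\{\max_aQ(X,a)-Q(X,f(X))\big\}\,1(X\in\mathcal X_0)\Big].$$

### 2.2 The Dimension-Reduced Outcome Model

Let $\mathcal S_k$ be the set of $p\times k$ matrices with orthonormal columns. We use the model that underlies the pseudo-direct learning approach of Zhou et al. (2021),
$$Q(x,a)=M(B^{\rm T}x,a),\qquad B\in\mathcal S_d, \tag{2.1}$$
where $B$ and $M$ are unknown. Remark 4.1 explains why a restriction on the optimal rule alone is not enough.

For $\beta\ge1$ and $m=\lceil\beta\rceil-1$, let $[u]_\beta$ be the Hölder constant of order $\beta-m$ of the $m$th derivatives of $u$. The class $\mathcal C_L^\alpha$ consists of the functions on Euclidean space with $[u]_\alpha\le L$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$.

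### 2.3 Overlap of Order $k$

The design has *overlap of order $k$* if, for every $U\in\mathcal S_k$, the pair $(U^{\rm T}X,A)$ has a density $p_U$ with
$$p_U(u,a)\le\Lambda\ \text{ everywhere},\qquad p_U(u,a)\ge\Lambda^{-1}\ \text{ for }\|u\|^2\le1-\epsilon,\ a\in[0,1]. \tag{2.2}$$
For $k=d$, this is a uniform version, away from the boundary, of the condition of Zhou et al. (2021), together with the density bounds customary in kernel regression. For $k<p$, the pair $(X,A)$ need not have a density.

**Remark 2.1.** Some trimming in (2.2) is unavoidable. The unit ball contains of the order of $t^{-(p-1)/2}$ disjoint caps of height $t$. When $p\ge4$, they cannot all have probability of order $t$. Hence even the one-dimensional projections cannot have densities bounded below up to the boundary.

## 3 Estimation Algorithm

Our estimator selects the subspace by pairwise comparisons. It builds a convex confidence set for each candidate, and compares two candidates through the closest members of their sets. The tournament follows Birgé (2006), and the use of closest pairs follows the theory of testing convex hypotheses (Goldenshluger et al., 2015).

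Let $\ell_n\asymp(\log n/n)^{1/(2\alpha+d+1)}$ with $1/\ell_n$ an integer. Put $r_n=\ell_n^\alpha$ and $\mathcal Z_0=\{z\in\mathbb R^d:\|z\|^2\le1-10\epsilon\}\times[0,1]$.

**Algorithm 1.** Subspace selection by closest pairs.

1. Split the data into halves $\mathcal D_1,\mathcal D_2$. Let $\|\cdot\|_n$ be the empirical $L_2$ norm on $\mathcal D_2$. Take an $n^{-1}$-net $\mathcal N$ of $\mathcal S_d$ with $O(n^{pd})$ elements.
2. For each $B\in\mathcal N$, use $\mathcal D_1$ to regress $R$ on $(B^{\rm T}X,A)$ by least squares, with a separate polynomial of degree $\lceil\alpha\rceil-1$ on each grid cube of side $\ell_n$. Call the fit $\widehat M_B$.
3. Form the convex sets
$$\mathcal K_B=\big\{(x,a)\mapsto M(B^{\rm T}x,a):\ M\in\mathcal C_L^\alpha,\ |M-\widehat M_B|\le C_0r_n\text{ on }\mathcal Z_0\big\}.$$
Discard the empty ones. If all are empty, return any rule.
4. For each remaining pair $B\ne B'$, choose $u\in\mathcal K_B$ and $v\in\mathcal K_{B'}$ minimizing $\|u-v\|_n$, without using the outcomes in $\mathcal D_2$. Declare that $B$ loses if $\|R-u\|_n\ge\|R-v\|_n$, and that $B'$ loses otherwise.
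5. The score of $B$ is the largest distance $\|u-v\|_n$ among the comparisons it loses, or zero if it loses none. Let $\widehat B$ have the smallest score.
6. Choose any $\widehat Q\in\mathcal K_{\widehat B}$ and return $\widehat f(x)\in\operatorname{argmax}_a\widehat Q(x,a)$.

The minima in Step 4 exist by the Arzelà–Ascoli theorem. The algorithm needs no estimate of the propensity score. It is meant to establish attainable rates, and the size of the net makes it impractical for large $pd$.

## 4 Theoretical Properties

Theorem 4.1 shows that orders below $2d-1$ do not identify the optimal rule. Theorem 4.2 gives identification, with a stability bound, from order $2d-1$ onward. Theorem 4.3 bounds the regret of Algorithm 1, and Theorem 4.4 gives lower bounds. The proofs are in Section 6.

Throughout, $p\ge2d$ and $1\le k\le p$. Constants may depend on $p,d,\alpha,L,\epsilon,\Lambda$, and $n$ is sufficiently large.

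**Assumption 1.** Model (2.1) holds with $M\in\mathcal C_L^\alpha$, where $\alpha\ge2$ and $\alpha>(d+1)/2$.

**Assumption 2.** The design has overlap of order $k$.

**Assumption 3.** $E(e^{t\xi}\mid X,A)\le e^{t^2/2}$ for all real $t$.

Let $\mathcal R_n(k)=\inf_{\widehat f}\sup E\operatorname{Reg}(\widehat f)$, where the supremum is over all models satisfying these assumptions. In Theorems 4.1 and 4.4, and in the table below, we assume that $\Lambda\ge\Lambda_0(p,\epsilon)$ for a sufficiently large constant $\Lambda_0$.

**Theorem 4.1.** *Let $X$ be uniform on the unit ball, and let $A$ be the fractional part of $N(X_1^2+\dots+X_{2d}^2)$, where $N$ is a sufficiently large integer.*

*(a) If $k\le2d-2$, then $|p_U(u,a)-q(u)|\le C/N$ for all $U\in\mathcal S_k$, where $q$ is the density of $U^{\rm T}X$. In particular, Assumption 2 holds. If $k=2d-1$, the lower bound in (2.2) still holds.*

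*(b) There are two outcome functions that satisfy Assumption 1, are strictly concave in the dose, and generate the same distribution of the data, but whose regrets satisfy $\operatorname{Reg}_0(f)+\operatorname{Reg}_1(f)\ge c_N>0$ for every rule $f$.*

*Consequently $\inf_n\mathcal R_n(k)>0$ for $k\le2d-2$.*

Thus order $d$ fails for every $d\ge2$. If the upper bound in (2.2) is dropped, it fails for $d=1$ as well.

**Remark 4.1.** The direct learning model of Zhou et al. (2021) restricts only the optimal rule to depend on $B^{\rm T}X$. In that model, no order $k\le p-2$ gives identification. Let $A$ be the fractional part of $N\|X\|^2$. The proof of Theorem 4.1(a), with $p$ in place of $2d$, gives overlap of order $k$. The functions
$$Q_\pm(x,a)=\pm\{\sin(2\pi a)-\sin(2\pi N\|x\|^2)\}$$
both vanish at every observed pair $(X,A)$. Their optimal rules are the constants $1/4$ and $3/4$.

For the positive results, define
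$$\|F\|_*=E\Big\{\sup_{a\in[0,1]}|F(X,a)|\,1(X\in\mathcal X_0)\Big\}.$$

**Theorem 4.2.** *Let $F$ be the difference of two functions satisfying Assumption 1, with possibly different index matrices. Under Assumption 2,*
$$\|F\|_*\le C\{EF(X,A)^2\}^{\alpha/(2\alpha+6)}\quad\text{if }k=2d-1,$$
$$\|F\|_*\le C\{EF(X,A)^2\}^{\alpha/(2\alpha+1)}\quad\text{if }k\ge2d.$$
*In particular, when $k\ge2d-1$ the data identify the entire dose-response curve of almost every patient in $\mathcal X_0$.*

**Theorem 4.3.** *Under Assumptions 1–3 with $k\ge2d-1$, Algorithm 1 with a sufficiently large constant $C_0$ satisfies*
$$E\operatorname{Reg}(\widehat f)\le C\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+D)},\qquad D=\begin{cases}\max(6,d+1),&k=2d-1,\\ d+1,&k\ge2d.\end{cases}$$

**Theorem 4.4.** *(a) For every $k$, $\mathcal R_n(k)\ge cn^{-\alpha/(2\alpha+d+1)}$. This bound already holds in a randomized trial with uniform covariates and doses.*

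*(b) If $d=k=1$, then $\mathcal R_n(1)\ge cn^{-\alpha/(2\alpha+6)}$. This bound holds even if the design is known and the conditional density of $A$ given $v^{\rm T}X$ lies between two fixed positive constants for every unit vector $v$.*

Up to logarithmic factors, the theorems give the following rates.

| Order of overlap | Minimax regret $\mathcal R_n(k)$ |
|---|---|
| $k\le2d-2$ | bounded away from zero |
| $k=2d-1$, $d=1$ | $n^{-\alpha/(2\alpha+6)}$ |
| $k=2d-1$, $d=2,3,4$ | between $n^{-\alpha/(2\alpha+d+1)}$ and $n^{-\alpha/(2\alpha+6)}$ |
| $k=2d-1$, $d\ge5$ | $n^{-\alpha/(2\alpha+d+1)}$ |
| $k\ge2d$ | $n^{-\alpha/(2\alpha+d+1)}$ |

**Remark 4.2.** The number 6 arises as follows. A feature of height $\ell^\alpha$ can be confined to width $\ell$ in the index and in the dose. This accounts for two dimensions. The design can then concentrate near a curve on which a rival index gives the same predictions. Bounded projections permit this up to relative accuracy $\ell^2$, because a tangent line stays close to the curve. Squaring that accuracy accounts for the other four.

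**Remark 4.3.** Theorem 4.4 of Zhou et al. (2021) states the rate $(\log n/n)^{\alpha/(2\alpha+d+1)}$ at a fixed distribution, under further conditions that include a unique maximizer of their criterion. Our results show how much overlap is needed for that rate to hold uniformly over smooth index models.

## 5 Discussion

When the index space is unknown, overlap is needed to compare candidate spaces as well as to fit each one. A check of the dose distribution against the fitted indices alone does not address the first task. The upper bound on the projected densities also deserves attention, because it is what excludes the protocol of Theorem 4.1 at order $2d-1$.

We have not determined the optimal exponent at order $2d-1$ for $d=2,3,4$, or whether the logarithms can be removed. The construction in Theorem 4.4(b) uses the boundary layer, where (2.2) imposes no lower bound. More restrictive classes of designs, or smoothness of the projected densities, may permit faster rates.

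## 6 Proofs

We write $c,C$ for positive constants that may change from line to line, and $|E|$ for Lebesgue measure. Integrating (2.2) shows that projections of any dimension at most $k$ have joint density with $A$ at most $C$, and at least $c$ where $\|u\|^2\le1-2\epsilon$.

### 6.1 Proof of Theorem 4.1

(a) Write $x'=(x_1,\dots,x_{2d})$. If $k\le2d-2$, the null space of $U^{\rm T}$ contains a plane $\Pi\subset\mathbb R^{2d}\times\{0\}$. Decompose $x=s+w$ with $w\in\Pi$ and $s\perp\Pi$. Then $U^{\rm T}x=U^{\rm T}s$ and $\|x'\|^2=\|s'\|^2+\|w\|^2$.

For fixed $s$, the point $w$ ranges over a disc of radius $r=(1-\|s\|^2)^{1/2}$. The map $w\mapsto\|w\|^2$ sends area to $\pi$ times Lebesgue measure on $[0,r^2]$. Each dose corresponds to between $Nr^2-1$ and $Nr^2+1$ points of this interval. The image of area under the dose map therefore has density within $\pi/N$ of $\pi r^2$. Integrating over $\{s:U^{\rm T}s=u\}$ proves the first claim. Since $q$ is bounded, and bounded below on $\|u\|^2\le1-\epsilon$, Assumption 2 follows.

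If $k=2d-1$, take $\Pi$ to be a line. The image of length on $[-r,r]$ has density at least $(Nr^2-1)/(Nr)$, which is at least $r/2$ when $Nr^2\ge2$. If $\|u\|^2\le1-\epsilon$, the points $s$ of the fibre with $r^2\ge\epsilon/2$ have measure at least $c$. This proves the lower bound.

(b) Let $z=(x_1,\dots,x_d)$ and $y=(x_{d+1},\dots,x_{2d})$. Put
$$Q_0=\kappa\big[-20(a-\tfrac12)^2+(a-\tfrac12)\cos(2\pi N\|z\|^2)\big],$$
$$Q_1=\kappa\big[-20(a-\tfrac12)^2+(a-\tfrac12)\cos\{2\pi(a-N\|y\|^2)\}\big].$$
After a smooth cutoff outside the relevant region, both satisfy Assumption 1 for small $\kappa>0$. They agree at the observed doses, so with standard normal errors they generate the same data. They are strictly concave in $a$ because $4\pi+2\pi^2<40$.

Both functions vanish at $a=1/2$. For $\|x\|^2\le1/(6N)$, their derivatives there are at least $\kappa/2$ and at most $-\kappa/2$, respectively. For these patients, both maxima exceed $c\kappa$, while $Q_0\le0$ for $a\le1/2$ and $Q_1\le0$ for $a\ge1/2$. This proves (b). ∎

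### 6.2 An Inequality in the Plane

**Lemma 6.1.** *Let $\beta\ge1$. Suppose that $|u|\le\Delta$ and $[u]_\beta\le K\Delta t^{-\beta}$ on a rectangle whose sides are at least $t$. Then $\operatorname{Lip}(u)\le C\Delta/t$, and $\operatorname{Lip}(\nabla u)\le C\Delta/t^2$ if $\beta\ge2$. In one dimension, if $\max|u|=\Delta$, then $|u|\ge\Delta/2$ on an interval of length $ct$. The constants depend only on $K$, $\beta$ and the dimension.*

*Proof.* Work on a subcube of side $t$ and rescale so that $t=\Delta=1$. The remainder after subtracting a Taylor polynomial has bounded Hölder norm. The polynomial is therefore bounded, and so are its coefficients. The derivative bounds follow, and they imply the last statement. ∎

**Lemma 6.2.** *Let $10\epsilon\le r^2\le1$, $r_1^2=r^2-\epsilon$ and $r_0^2=r^2-10\epsilon$. Let $\mu$ be a measure on the centred disc of radius $r$ in $\mathbb R^2$. Suppose that every one-dimensional projection of $\mu$ has density at most $\Lambda$, and at least $\Lambda^{-1}$ on $[-r_1,r_1]$. Let $F(x)=g(\beta_1^{\rm T}x)-h(\beta_2^{\rm T}x)$, where $\beta_1,\beta_2$ are unit vectors and $g,h\in\mathcal C_L^\alpha$ with $\alpha\ge2$. Then*
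$$\sup_{\|x\|\le r_0}|F(x)|^{2+5/\alpha}\le C\int F^2\,d\mu,$$
*where $C$ depends only on $\alpha,L,\epsilon,\Lambda$.*

*Proof.* Put $z=\beta_1^{\rm T}x$ and $y=\beta_2^{\rm T}x$. Reflecting $h$ if necessary, assume that the angle $\theta$ between $\beta_1$ and $\beta_2$ lies in $[0,\pi/2]$. Let $\sigma=\sin\theta$. Then $|y-z|\le\sqrt2\sigma$ on the disc. Note also that $r_1\ge3\sqrt\epsilon$ and $r_1-r_0\ge4\epsilon$.

Fix $x_0$ with $\|x_0\|\le r_0$ and $\delta=|F(x_0)|>0$, and let $z_0,y_0$ be its indices. Put $\ell=\epsilon\{\delta/(2L)\}^{1/\alpha}\le\epsilon$, so that $\ell^\alpha\asymp\delta$. We must show
$$\int F^2\,d\mu\ge c\,\delta^2\ell^5. \tag{6.1}$$
Let $s=\gamma\ell^2$. The small constant $\gamma$ is chosen last, and the constants that precede its choice do not depend on it.

**Case 1: $\sigma\le c_0\ell$, for a small constant $c_0$.** Use orthonormal coordinates $(z,w)$ with $y=z\cos\theta+w\sigma$. Let
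$$I=[z_0-\ell,z_0+\ell],\quad S=I\times[-2,2],\quad \Delta=\max_S|F|\ge\delta,\quad \tau=\max_S|\partial_wF|.$$
By Lemma 6.1, $\operatorname{Lip}(F)\le C\Delta/\ell$ and $\operatorname{Lip}(\nabla F)\le C\Delta/\ell^2$ on $S$.

Suppose that $\tau\le\Delta/8$. Then $|F|\ge\Delta/2$ on the vertical segment through a maximizer of $|F|$. Hence $|F|\ge\Delta/4$ on a vertical strip in $S$ of width $c\ell$. This strip has mass at least $c\ell$, and (6.1) follows.

Suppose instead that $\tau>\Delta/8$. We have $\partial_wF=-\sigma h'(y)$. On $S$, the variable $y$ ranges over an interval of length between $\ell$ and $3\ell$, and
$$[\sigma h']_{\alpha-1}\le L\ell\le C\tau\ell^{1-\alpha}.$$
Lemma 6.1 gives a subinterval of length $c_1\ell$ on which $|\sigma h'|\ge\tau/2$, with $c_1$ independent of $c_0$. Take $c_0\le c_1/16$. There is then an interval $I'\subset I$ of length at least $c_1\ell/2$ such that
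$$|\partial_wF|\ge\Delta/16\quad\text{on }I'\times[-2,2]. \tag{6.2}$$

Let $I''$ be the middle third of $I'$, and put $\eta=\Delta(s/\ell)^2$. Cover $I''\times[-1,1]$ by grid squares $T$ of side $s$. For each square, choose a unit vector $v$ orthogonal to $\nabla F$ at its centre, and set
$$E_T=T\cap\{|F|\le\eta\},\qquad E_T^+=E_T+[0,s]v .$$
The projection of $E_T$ along $v$ has length at most $|E_T^+|/s$. Hence $\mu(E_T)\le\Lambda|E_T^+|/s$.

For small $\gamma$, the sets $E_T^+$ lie in $I'\times[-2,2]$ and have bounded overlap. The bound on $\operatorname{Lip}(\nabla F)$ gives $|F|\le C\eta$ on them. By (6.2),
$$\mu(z\in I'',\ |F|\le\eta)\le \frac Cs\cdot\frac{\ell\eta}{\Delta}=C\gamma\ell .$$
Since $\mu(z\in I'')\ge c\ell$, a small $\gamma$ leaves mass at least $c\ell$ on $\{|F|>\eta\}$. As $\eta=\gamma^2\Delta\ell^2$, this proves (6.1).

**Case 2: $\sigma>c_0\ell$.**

*Step 1: reduction to an oscillation of $g$.* We first find intervals $I_z\ni z_0$ and $I_y\ni y_0$ in $[-r_1,r_1]$, with lengths comparable to $\sigma$, such that $\mu(z\in I_z,y\in I_y)\ge c\ell$.

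If $\sigma\le\epsilon$, take $I_z=[z_0-\sigma,z_0+\sigma]$ and $I_y=[y_0-4\sigma,y_0+4\sigma]$. On the disc, $z\in I_z$ implies $y\in I_y$.

If $\sigma>\epsilon$, take $I_z=I_y=[-r_1,r_1]$. The part of the disc with $|y|>r_1$ consists of two caps, each of diameter $2\sqrt\epsilon$. The values of $z$ in $I_z$ not attained on these caps have measure at least $2r_1-4\sqrt\epsilon\ge2\sqrt\epsilon$. This gives the required mass.

If the oscillations of $g$ on $I_z$ and of $h$ on $I_y$ are both at most $\delta/4$, then $|F|\ge\delta/2$ on a set of mass $c\ell$, and (6.1) holds. By symmetry, we may therefore assume that $g$ has oscillation $\Delta>\delta/4$ on an interval $I\subset[-r_1,r_1]$ with $|I|\asymp\sigma$. Fix $t_0\in g(I)$.

*Step 2: affine approximation.* Lemma 6.1, applied to $g-t_0$, gives $|g'|\le C\Delta/\ell$ and $\operatorname{Lip}(g')\le C\Delta/\ell^2$ on $I$. Divide $I$ into $O(\sigma/s)$ intervals $Z$ with lengths in $[s/2,s]$. For a large constant $C_1$, the function $g$ is within
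$$\eta=C_1\Delta(s/\ell)^2=C_1\gamma\Delta s$$
of an affine function on each $Z$. We take $\gamma$ small enough that $\eta\le\Delta$.

When $z\in I$, the variable $y$ lies in an interval $J$ of length $O(\sigma)$. We claim that $\{y\in J:|h(y)-t_0|\le2\Delta\}$ is covered by $O(\sigma/s)$ intervals $Y$ of length at most $s$, on each of which $h$ is within $\eta$ of an affine function.

We use Taylor polynomials as in Yomdin (1987). Divide $J$ into $O(\sigma/\ell)$ intervals of length at most $\ell$. On each, $h$ is within $C\Delta$ of a polynomial $P$ of degree less than $\alpha$. The part of the interval where $|P-t_0|\le(C+2)\Delta$ has a bounded number of components. On a component of length $t>0$, we have $|h-t_0|\le C'\Delta$, so Lemma 6.1 gives $\operatorname{Lip}(h')\le C\Delta/t^2$. Cutting each component into $\lceil\ell/s\rceil$ equal pieces proves the claim, if $C_1$ is large enough. A component that is a point needs no cutting.

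*Step 3: selection of intervals.* Write $\omega_Z=|g(Z)|$ and $\omega_Y=|h(Y)|$. The intervals $g(Z)$ cover $g(I)$, which has length $\Delta$. Those with $\omega_Z<4\eta$ have total length at most $C\eta\sigma/s\le C\gamma\Delta\le\Delta/2$. Discard them.

For the others, let $W_Z$ be the closed $\eta$-neighbourhood of $g(Z)$, so that $|W_Z|\le2\omega_Z$. The finite Vitali covering lemma gives a subfamily with disjoint $W_Z$ and $\sum\omega_Z\ge\Delta/12$. For $Z$ in this subfamily, write $Y\sim Z$ if $h(Y)$ meets $W_Z$, and put
$$\rho_Z=\sum_{Y\sim Z}\frac1{\max(\omega_Z,\omega_Y)} .$$

For fixed $Y$, at most two of the sets $W_Z$ meet $h(Y)$ without being contained in it. Those contained in it have $\sum\omega_Z\le\omega_Y$. Hence
$$\sum_Z\omega_Z\rho_Z\le3\,\#\{Y\}\le C\sigma/s .$$
By Markov's inequality, there is a further subfamily $\mathcal G$ with
$$\sum_{Z\in\mathcal G}\omega_Z\ge\Delta/24,\qquad \rho_Z\le \frac{C\sigma}{s\Delta}\quad(Z\in\mathcal G).$$
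Since $\omega_Z\le C|Z|\Delta/\ell$, we obtain $\sum_{Z\in\mathcal G}|Z|\ge c\ell$.

*Step 4: covering by strips.* Let $Z\in\mathcal G$. If $z\in Z$ and $|F|\le\eta$, then $y\in Y$ for some $Y\sim Z$. The point then lies in the strip on which the affine approximations for $Z$ and $Y$ differ by at most $3\eta$. If their slopes are $\lambda_Z$ and $\lambda_Y$, then
$$\|\lambda_Z\beta_1-\lambda_Y\beta_2\|\ge\sigma\max(|\lambda_Z|,|\lambda_Y|)\ge\frac{\sigma\max(\omega_Z,\omega_Y)}{2s}.$$
The last step uses $\omega\le|\lambda|s+2\eta$ for both intervals, and $\omega_Z\ge4\eta$. The strip therefore has mass at most $12\Lambda\eta s/\{\sigma\max(\omega_Z,\omega_Y)\}$. Summing over $Y$ gives
$$\mu(z\in Z,\ |F|\le\eta)\le12\Lambda\eta s\rho_Z/\sigma\le C\eta/\Delta\le C\gamma s .$$
For small $\gamma$, this is at most half of $\mu(z\in Z)\ge s/(2\Lambda)$. Summing over $\mathcal G$ shows that $\mu(|F|>\eta)\ge c\ell$. Since $\eta=C_1\gamma^2\Delta\ell^2$, (6.1) follows. ∎

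### 6.3 Proof of Theorem 4.2

Let $B,\widetilde B$ be the two index matrices, and let $\mathcal E$ be a $2d$-dimensional subspace containing their columns. The function $F$ depends on $x$ only through its projection onto $\mathcal E$.

Suppose that $k=2d-1$. Choose nonzero $v_1,v_2\in\mathcal E$ with $B^{\rm T}v_1=0$ and $\widetilde B^{\rm T}v_2=0$. Let $\Pi\subset\mathcal E$ be a plane containing both. Write points of $\mathcal E$ as $s+w$, with $w\in\Pi$ and $s\perp\Pi$. Both $B^{\rm T}$ and $\widetilde B^{\rm T}$ have rank at most one on $\Pi$. Thus, for fixed $(s,a)$, the function $w\mapsto F(s+w,a)$ has the form in Lemma 6.2, with $CL$ in place of $L$.

Let $(S,W)$ be the corresponding components of $X$. The pair $(S,A)$ has a bounded density. Let $\mu_{s,a}$ be the conditional law of $W$ multiplied by this density. When $d=1$, $s$ takes a single value and integration over it is omitted.

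For each unit vector $v\in\Pi$, apply (2.2) to the $(2d-1)$-dimensional projection $(S,v^{\rm T}W)$. For almost every $(s,a)$ with $\|s\|^2\le1-10\epsilon$, this gives the density bounds of Lemma 6.2 for $\mu_{s,a}$, with $r^2=1-\|s\|^2$, simultaneously for a countable dense set of directions. The bounds extend to all directions by weak continuity of the projections.

Define
$$H(s)=\max\{|F(s+w,a)|:\ \|s+w\|^2\le1-10\epsilon,\ a\in[0,1]\}.$$
At a maximizing $w$, Lemma 6.1 shows that $|F(s+w,a)|\ge H(s)/2$ on a dose interval of length $cH(s)^{1/\alpha}$. Apply Lemma 6.2 at these doses and integrate:
$$\int H(s)^{2+6/\alpha}\,ds\le C\iiint F^2\,d\mu_{s,a}\,da\,ds\le C\,EF(X,A)^2 .$$
Since $S$ has bounded density and bounded support, Hölder's inequality gives the first bound.

If $k\ge2d$, the projection of $X$ onto $\mathcal E$ has a joint density with $A$ that is bounded above and below on the relevant set. Lemma 6.1 gives
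$$\sup_a|F(x,a)|^{2+1/\alpha}\le C\int_0^1F(x,a)^2\,da .$$
Integration and Hölder's inequality give the second bound. ∎

### 6.4 Proof of Theorem 4.3

Each of the three events below has probability at least $1-C/n$.

*The confidence set.* Choose $B_*\in\mathcal N$ within $1/n$ of the true matrix. With the true link $M$, put $Q_*=M(B_*^{\rm T}x,a)$. Then $|Q-Q_*|\le C/n$.

The density of $(B_*^{\rm T}X,A)$ is bounded above and below on all grid cubes that meet $\mathcal Z_0$. Since $n\ell_n^{d+1}/\log n\to\infty$, Bernstein's inequality shows that the normalized Gram matrices on these cubes are simultaneously well conditioned. The bias of $\widehat M_{B_*}$ is then $O(\ell_n^\alpha+n^{-1})$. By Assumption 3, its stochastic error is uniformly $O[\{\log n/(n\ell_n^{d+1})\}^{1/2}]$. This is the usual uniform regression bound (Stone, 1982). Thus $Q_*\in\mathcal K_{B_*}$ for large $C_0$.

*The comparisons.* Condition on $\mathcal D_1$ and on the covariates and doses in $\mathcal D_2$. Let $(u,v)$ be the closest pair in a comparison with $u\in\mathcal K_{B_*}$, and put $t=\|u-v\|_n$. Convexity gives $\langle Q_*-u,v-u\rangle_n\le0$. If $B_*$ loses, then
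$$t^2/2\le\langle R-u,v-u\rangle_n\le\langle\xi,v-u\rangle_n+Ct/n .$$
By Assumption 3 and a union bound, $\langle\xi,v-u\rangle_n\le Ct(\log n/n)^{1/2}$ in all these comparisons.

The score of $B_*$, and hence that of $\widehat B$, is therefore at most $C(\log n/n)^{1/2}$. Either $\widehat B=B_*$, or one of them loses to the other. In both cases there are $u\in\mathcal K_{B_*}$ and $v\in\mathcal K_{\widehat B}$ with
$$\|u-v\|_n^2\le C\log n/n. \tag{6.3}$$

*Comparison of norms.* We show that
$$EF(X,A)^2\le C(\|F\|_n^2+\log n/n) \tag{6.4}$$
simultaneously for all differences $F$ of two models with index matrices in $\mathcal N$ and links in $\mathcal C_L^\alpha$.

Fix $\beta$ with $(d+1)/2<\beta<\alpha$. After multiplication by a fixed smooth cutoff, the links lie in a bounded subset of the periodic Sobolev space $H^\beta$ on a fixed cube. Expand them in the trigonometric basis scaled by $(1+|j|)^{-\beta}$. The coefficient vectors are bounded in $\ell_2$, and $\sum_j(1+|j|)^{-2\beta}<\infty$. Truncation therefore gives, uniformly,
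$$F=\vartheta^{\rm T}\Psi+O(1/n),\qquad\|\vartheta\|\le C,\quad\|\Psi(x,a)\|\le C .$$
Here $\Psi$ has dimension at most $n^C$ and depends only on the two index matrices.

Let $\lambda=C_2\log n/n$ and $\Sigma=E\Psi\Psi^{\rm T}+\lambda I$. The matrices $\Sigma^{-1/2}(\Psi_i\Psi_i^{\rm T}+\lambda I)\Sigma^{-1/2}$ are positive semidefinite, have mean $I$, and have norm at most $1+C/\lambda$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): the average of $m$ independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $K$ has an eigenvalue below $1/2$ with probability at most $qe^{-m/(8K)}$. For large $C_2$, a union bound over pairs in $\mathcal N$ gives
$$\vartheta^{\rm T}\Sigma\vartheta\le2\|\vartheta^{\rm T}\Psi\|_n^2+2\lambda\|\vartheta\|^2$$
for all $\vartheta$. This proves (6.4).

*Conclusion.* Two members of the same set $\mathcal K_B$ differ by at most $2C_0r_n$ on $\mathcal X_0\times[0,1]$. Hence
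$$\operatorname{Reg}(\widehat f)\le2\|\widehat Q-Q\|_*\le2\|u-v\|_*+Cr_n .$$
Now apply (6.3), (6.4) and Theorem 4.2. On the exceptional events the regret is at most $2L$. ∎

### 6.5 Proof of Theorem 4.4

We use standard normal errors. Let $\phi$ be smooth and odd, with support in $[-1,1]$ and maximum 1. Put $\phi_\ell(a)=\phi\{(a-1/2)/\ell\}$. At any dose, the pointwise regrets under $G(x)\phi_\ell(a)$ and $-G(x)\phi_\ell(a)$ sum to $2|G(x)|$.

If two sample distributions have Kullback–Leibler divergence $K$, their affinity $\int\min(dP_0,dP_1)$ is at least $e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6). Therefore
$$E_0\operatorname{Reg}_0(\widehat f)+E_1\operatorname{Reg}_1(\widehat f)\ge\tfrac12e^{-K}\inf_f\{\operatorname{Reg}_0(f)+\operatorname{Reg}_1(f)\}. \tag{6.5}$$

**Part (a).** Let $X$ and $A$ be independent and uniform, and let $z=(x_1,\dots,x_d)$. Take
$$Q=c\ell^\alpha\sum_j\tau_j\psi\{(z-z_j)/\ell\}\phi_\ell(a),\qquad\tau_j=\pm1,$$
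with of the order of $\ell^{-d}$ disjoint smooth bumps in a small ball about the origin. Changing one sign gives $K\le Cn\ell^{2\alpha+d+1}$, which is bounded for $\ell=n^{-1/(2\alpha+d+1)}$. Apply (6.5) to the regret on each bump, average over the signs, and sum over the bumps. This gives the bound $c\ell^\alpha$.

**Part (b).** Write $x=(z,y,x'')$, where $x''$ is absent if $p=2$. Fix a small $t>0$ depending only on $p$ and $\epsilon$, and let $\ell$ be small relative to $t$.

*The two models.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $-1$ on $[1,\infty)$. Let $\zeta$ be smooth, with $\zeta(u)=\chi(u^2-10)$ on $[2,4]$ and $\zeta=-1$ outside $[1,5]$. Place of the order of $1/\ell$ consecutive intervals $[y_j,y_j+6\ell]$ inside $[(1-\epsilon/2)^{1/2},(1-\epsilon/4)^{1/2}]$. Define
$$g(y_j+\ell u)=\zeta(u)\quad(0\le u\le6),\qquad g(y)=\chi\{(|y|-t)/\ell\}\quad\text{elsewhere}.$$
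The $m$th derivative of $g$ is $O(\ell^{-m})$. For small $c$, Assumption 1 therefore holds for
$$Q_0=c\ell^\alpha g(z)\phi_\ell(a),\qquad Q_1=c\ell^\alpha g(y)\phi_\ell(a).$$

*A measure on which they nearly agree.* Let $\mu_0$ be Lebesgue measure restricted to
$$\{\|x\|^2\le1-\epsilon/2\}\cap\big(\{|z|,|y|\le t\}\cup\{|z|,|y|\ge t+\ell\}\big).$$
On this set, $g(z)=g(y)$. Let $\nu_j$ be $\ell^2$ times the law of
$$\big(t+\ell(u^2-10)+\ell^3V,\ \ y_j+\ell u,\ \ X''\big),$$
where $u$, $V$ and $X''$ are independent and uniform on $[2,4]$, $[0,1]$ and the centred ball of radius $t$. These thickened parabolic arcs lie in the unit ball. On them,
$$|g(z)-g(y)|=|\chi(u^2-10+\ell^2V)-\chi(u^2-10)|\le C\ell^2 .$$

Let $\nu=\sum_j\nu_j$, which has mass of order $\ell$. Define $\mu$ as $\mu_0$ plus the eight images of $\nu$ under sign changes and interchange of $z$ and $y$. Then $\mu$ has mass of order one, and
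$$\int\{g(z)-g(y)\}^2\,d\mu\le C\ell^5. \tag{6.6}$$
We next bound its projection onto an arbitrary unit vector $v=(v_1,v_2,v'')$. These bounds depend only on $p$ and $\epsilon$.

*Upper bound on the projections.* It suffices to treat $\nu$. If $\|v''\|\ge1/2$, the bound follows from the density of $X''$. Otherwise, condition on $X''$. Under $\nu_j$, the projection is a constant plus
$$v_2y_j+\ell(v_1u^2+v_2u)+\ell^3v_1V .$$

If $|v_2|\le|v_1|$, its derivative in $u$ has magnitude at least $c\ell$. Each arc then contributes density at most $C\ell$, and the sum is bounded.

If $|v_2|>|v_1|$, the projections of the arcs have bounded overlap, so it suffices to bound each one. When $|v_1|\le|v_2|/16$, the derivative again has magnitude at least $c\ell$. In the remaining case, $|v_1|\ge c$, and conditionally on $u$ the projection is uniform on an interval of length $\ell^3|v_1|$. A given point belongs to this interval only when a monic quadratic in $u$ lies in an interval of length $\ell^2$. Such values of $u$ have measure at most $C\ell$. The density is thus at most $C\ell^2\cdot\ell/\ell^3=C$.

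*Lower bound on the projections.* Consider the hyperplane $v^{\rm T}x=b$, where $b^2\le1-\epsilon$. By symmetry, assume that $v_1\ge|v_2|$ and $b\ge0$. Its intersection with $\{\|x\|^2\le1-\epsilon/2\}$ is a ball $\mathcal B$ with centre $x_c=bv$ and radius $\varrho\ge(\epsilon/2)^{1/2}$. Put $\omega=(1-v_1^2)^{1/2}$. On $\mathcal B$, the coordinate $z$ ranges over $z_c\pm\varrho\omega$. Since $v_2^2\le1/2$, the slab $|y|\le2t$ covers at most a fraction $Ct$ of $\mathcal B$.

If $z_c+\varrho\omega/2\ge t+\ell$, a fixed fraction of $\mathcal B$ has $z\ge t+\ell$. For small $t$, removing the slab leaves area at least $c$ in the support of $\mu_0$.

Otherwise, $z_c\le2t$ and $\omega\le Ct$. For small $t$, it follows that $v_1\ge0.9$, $b\le3t$, $\varrho\ge0.9$ and $|y_c|\le t/2$. There are two possibilities.

- If $z_c\le t$, half of the ball of radius $t/2$ about $x_c$ in $\mathcal B$ satisfies $|z|,|y|\le t$. Again $\mu_0$ gives density at least $c$.
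- If $z_c>t$, then $z_c<t+\ell$ and $\omega<2.3\ell$. Throughout the unit ball,
$$|v^{\rm T}x-b-v_1(z-z_c)|\le\omega\|x-x_c\|\le3\ell .$$
For fixed $V$ and $X''$, every arc runs from $z-z_c\le-5\ell$ to $z-z_c\ge5\ell$, and so crosses the hyperplane. The derivative of $v^{\rm T}x$ in $u$ lies in $(0,9\ell]$. Each arc thus contributes density at least $\ell/18$, and their sum is at least $c$.

*The design.* Normalize $\mu$ to a probability measure $\bar\mu$, and let $A$ be uniform. Given $A=a$, draw $X$ from $\bar\mu$ if $|a-1/2|\le\ell$. Otherwise, draw it from the equal mixture of $\bar\mu$ and the uniform law on $\mathcal X_0$.

The bounds just proved give overlap of order one. They also show that, in every direction, the two conditional laws have projected densities within a constant factor of each other. Hence the conditional density of $A$ given $v^{\rm T}X$ lies between fixed positive constants.

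By (6.6),
$$K=\tfrac n2E\{Q_0(X,A)-Q_1(X,A)\}^2\le Cn\ell^{2\alpha+6}.$$
The set $\{x\in\mathcal X_0:|z|\le t,\ |y|\ge2t\}$ has probability at least $c$, and on it $g(z)=1=-g(y)$. Therefore $\operatorname{Reg}_0(f)+\operatorname{Reg}_1(f)\ge c\ell^\alpha$ for every $f$. Taking $\ell=n^{-1/(2\alpha+6)}$ in (6.5) proves (b).

The same pair has $\|Q_0-Q_1\|_*\ge c\ell^\alpha$, so the first exponent in Theorem 4.2 cannot be improved for $d=1$. ∎
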